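# Comparing Strategic Forecasters: The Price of Honesty in Anytime-Valid Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proper scoring rule makes honest forecasting optimal, but a confidence bound or e-value computed from it need not. We ask when the comparison of a forecaster with a benchmark can itself be proper, and what this costs. For binary outcomes and smooth bounded scores, we determine the cost over all such procedures. Suppose an honest forecaster differs from the benchmark by $\varepsilon$. Without incentive constraints, evidence grows at a rate of order $\varepsilon^2$. Against the strong null of no advantage in any round, one proper e-process is exactly optimal at every sample size, and its rate is of order $\varepsilon^2/\log(1/|\varepsilon|)$. Against the weak null of no advantage on average, the optimal proper rate is of order $\varepsilon^4$. We find both leading constants. Proper confidence bounds cannot adapt to the variance, and we identify the quantity that replaces it. Finally, if dishonesty may gain at most $\eta$, adaptivity returns, at an unavoidable cost of order $\min\{n,\log(1/\eta)\}$ in the cumulative variance.

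## 1 Introduction

Forecasters often know how they will be evaluated. A new model may replace an incumbent only after enough evidence has accumulated, or its developer may be paid according to a lower confidence bound on the improvement. The forecaster's objective is then the output of a statistical procedure.

For example, suppose that a benchmark always predicts $1/2$, while the events are independent with probability $1/2+\varepsilon$, where $0<\varepsilon<1/2$. A challenger who reports $1/2+x$ has a Brier score advantage with mean $2\varepsilon x-x^2$ and variance $x^2(1-4\varepsilon^2)$. The honest report $x=\varepsilon$ maximizes the mean. But the squared mean divided by the variance becomes four times as large when $x$ decreases from $\varepsilon$ to zero. A variance-adaptive comparison thus rewards the challenger for understating what it knows.

Choe and Ramdas (2024) developed variance-adaptive confidence sequences (CSs) and e-processes for comparing forecasters without distributional assumptions. They explicitly set aside the incentives created by the method of comparison. In this work, we ask whether such a method can be *proper*, meaning that honesty maximizes the expected lower confidence bound or the expected log e-value.

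Table 1 illustrates the answer. Their weak and strong nulls are equally hard to reject in this example when incentives are ignored. Requiring propriety separates them polynomially.

| Quantity | No incentive constraint | Proper |
|---|---|---|
| Best growth rate, strong null | $\varepsilon^2/2$ | $\varepsilon^2/\log(1/\varepsilon)$ |
| Best growth rate, weak null | $\varepsilon^2/2$ | $9\varepsilon^4$ |
| Variance per round governing the confidence bound | $\varepsilon^2$ | $1/18$ |

*Table 1: Leading terms as $\varepsilon\downarrow0$ for the honest challenger in the example.*

The impossibility results cover arbitrary functions of the record, with no product or martingale form assumed. They share one cause. An honest forecaster has bolder *twins* that earn the same expected payoff in every proper comparison. The procedure must allow for the twins' sampling noise, and the honest forecaster pays for that allowance.

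Sections 2 and 3 cover related work and preliminaries. Section 4 introduces twins and states the optimality results. Section 5 works out the example above, and Section 6 treats approximate propriety and the logarithmic score. Proofs are in Appendix A.

## 2 Related Work

**Anytime-Valid Forecast Comparison.** Henzi and Ziegel (2022) characterize one-round e-values for the strong null and find those with optimal growth, in the sense of Grünwald et al. (2024). Our optimal process for that null belongs to their family, with a new choice of bet. Choe and Ramdas (2024), building on Howard et al. (2021), treat the weak null and the running average score differential. We use their supermartingale to establish validity. Neither forecast comparison paper requires the inferential output to reward honesty.

**Incentives in Forecast Evaluation.** Awarding a prize to the highest score distorts reports (Lichtendahl and Winkler, 2007; Monroe et al., 2025), as does screening on a scored report (Lovén and Tarkoma, 2026). Witkowski et al. (2023) and Frongillo et al. (2021) design exactly and approximately truthful competitions. Their guarantees concern selecting a nearly best forecaster on independent events. Ours concern coverage and evidence under arbitrary dependence. Our definition of propriety is the sequential notion of truthfulness used for calibration measures by Haghtalab et al. (2024) and Gokul et al. (2026). The latter also prove lower bounds for those measures.

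**Testing with Strategic Agents.** Bates et al. (2022), Shi et al. (2025), and Ramdas (2026) study statistical contracts that screen agents or elicit their private information. In forecast comparison, the report also determines the hypothesis, because the null says that *the reported forecasts* are no better than the benchmark. This dependence drives our results.

Two classical ideas enter the proofs. Twins rest on the envelope identity behind payoff equivalence in auctions (Myerson, 1981), and the simplest twin uses the equal-revenue distribution. We bound expected confidence margins through most powerful tests, following Pratt (1961).

## 3 Preliminaries

### 3.1 The Forecasting Game

In round $t$, a benchmark announces $q_t\in(0,1)$ and a challenger reports $p_t\in(0,1)$. Reality, who may see both, picks a hidden $r_t\in[0,1]$, and $y_t\sim\mathrm{Bernoulli}(r_t)$ is revealed. A *play* is any such process, with $(p_t,q_t,r_t)$ predictable in an underlying filtration. Procedures are nonrandomized, real-valued Borel functions of the observed $(p_i,q_i,y_i)$.

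For a positively oriented score $S$, put
$$\hat\delta_i=S(p_i,y_i)-S(q_i,y_i),\qquad \delta_i=\mathbb E_{i-1}\hat\delta_i,$$
and let $\hat\Delta_t$ and $\Delta_t$ be their averages over $i\le t$. The *strong null* consists of the plays with $\delta_t\le0$ for all $t$. The *weak null* consists of those with $\Delta_t\le0$ for all $t$.

An *e-process* is a nonnegative process whose expectation at any stopping time is at most one under every play in the null. A *lower confidence bound* $L_n$ satisfies $P(L_n\le\Delta_n)\ge1-\alpha$ in every play. A *lower CS* has this guarantee simultaneously over time.

### 3.2 Scoring Rules and Supermartingales

For a function $G$, denote its tangent at $p$ by
$$G[p,m]=G(p)+G'(p)(m-p).$$
The finite proper scoring rules on $(0,1)$ are exactly the functions $G[p,y]$ with $G$ convex and $G'$ a choice of subgradient (Savage, 1971).

Except in Proposition 3, we assume that the score has a representation (Schervish, 1989)
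$$S(p,y)-S(q,y)=\int_q^p(y-\theta)\,\omega(\theta)\,d\theta,\qquad \omega\in C^1[0,1],\quad 0<b\le\omega\le B. \tag{1}$$
This includes the Brier score, for which $\omega=2$, and the spherical score. Suppressing $q$ from the notation, define
$$a(p)=\int_q^p\omega,\qquad \kappa(p)=\frac1{a(p)}\int_q^p\theta\,\omega(\theta)\,d\theta,\qquad \Gamma(p)=a(p)(p-\kappa(p)),$$
with $\kappa(q)=q$. The differential (1) equals $a(p)(y-\kappa(p))=\Gamma[p,y]$. Thus $\kappa(p)$ is the probability at which the forecasters tie, and $\Gamma(p)$ is the advantage of a correct report. Note that $\Gamma''=\omega$ and $|a|\le B$.

For $0<\lambda<1/B$, let $\psi(\lambda)=B^{-2}\{-\log(1-B\lambda)-B\lambda\}=\lambda^2/2+O(\lambda^3)$. By Proposition 1 of Choe and Ramdas (2024),
$$\exp\Big\{\lambda t(\hat\Delta_t-\Delta_t)-\psi(\lambda)\sum_{i\le t}a(p_i)^2(y_i-m_i)^2\Big\}$$
is a supermartingale for every predictable $[0,1]$-valued sequence $(m_i)$. Suppose that an observable process $W_t$ satisfies
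$$W_t\ge\sum_{i\le t}a(p_i)^2(y_i-m_i)^2 \tag{2}$$
for such a sequence. Then
$$E_t=\exp\{\lambda t\hat\Delta_t-\psi(\lambda)W_t\},\qquad L_t=\hat\Delta_t-\frac{\psi(\lambda)W_t+\log(1/\alpha)}{\lambda t} \tag{3}$$
are an e-process for the weak null and a lower CS, respectively.

## 4 Proper Anytime-Valid Inference

### 4.1 A Game-Theoretic Formulation

A *system* assigns a number in $(0,1)$ to each finite string of outcomes. It can serve as a reporting strategy or as a law for the outcomes.

**Definition 1.** A function $\Psi$ of the first $n$ rounds is *$\eta$-proper* if, for all systems $\mathbf p,\mathbf q,\mathbf r$,
$$\mathbb E_{y\sim\mathbf r}\Psi(\mathbf p,\mathbf q,y)\le\mathbb E_{y\sim\mathbf r}\Psi(\mathbf r,\mathbf q,y)+\eta. \tag{4}$$
Here $\Psi$ sees only the forecasts issued along $y$. It is *proper* if $\eta=0$. A lower confidence bound is $\eta$-proper if $nL_n$ is. A positive e-process is proper if $\log E_n$ is proper for every $n$.

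We write $\mathbb E^{\rm hon}$ for expectation in the *honest play*, where both the reports and the outcomes follow $\mathbf r$. For constant systems $r$ and $q$, we put $\varepsilon=r-q$ and call $\limsup_n n^{-1}\mathbb E^{\rm hon}\log E_n$ the *growth rate*.

Let $\mathrm{kl}$ denote Bernoulli relative entropy. Without propriety, the best growth rate under either null is
$$\mathrm{kl}(r,\kappa(r))\sim\frac{\varepsilon^2}{8q(1-q)}.$$
The null play $p_t\equiv r$, $r_t\equiv\kappa(r)$ gives the upper bound. The rate is attained by $\prod_i(1+\lambda\hat\delta_i)\mathbf 1\{p_i=r,q_i=q\}$ with $\lambda=(r-\kappa)/(a\kappa(1-\kappa))$. This is valid under the weak null because each factor has conditional mean at most $e^{\lambda\delta_i}$.

### 4.2 Twins

**Definition 2.** A *twin* of $r\in(0,1)$ is a random pair $(X,M)$, with $X$ in a compact subset of $(0,1)$ and $M\in[0,1]$, such that
$$\mathbb E\,G[X,M]=G(r)\quad\text{for every convex }G\text{ and every choice of }G'. \tag{5}$$

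We think of $X$ as the report and $M$ as Reality's probability. A twin ties with the correct forecast $r$ under every proper score. In particular, the two have the same expected Murphy diagram (Ehm et al., 2016).

**Lemma 1 (Sliding twins).** *Let $0<r<s<1$, and let $m:[r,s]\to[0,1]$ be continuous with $m(\theta)<\theta$. Put $F(\theta)=\exp\{-\int_r^\theta du/(u-m(u))\}$. Give $X$ the density $-F'$ on $(r,s)$, with $M=m(X)$ there, and put the remaining mass $F(s)$ on $(X,M)=(s,s)$. This is a twin of $r$, and it remains one if the atom is replaced by any twin of $s$. The mirror image holds for $s<r$ and $m(\theta)>\theta$.*

Indeed, $-F'(\theta)G[\theta,m(\theta)]=-(FG)'(\theta)$ almost everywhere, so
$$\int_r^sG[\theta,m(\theta)]\,(-F'(\theta))\,d\theta=G(r)-F(s)G(s). \tag{6}$$

For instance, take $r=1/2$, $s=2/3$, and $m=0$. Three times out of four, this twin correctly reports $2/3$. Otherwise it reports a number in $(1/2,2/3)$, with density $1/(2\theta^2)$, and the event fails to occur.

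Given a system $\mathbf r$, attach to each outcome string a twin of the value of $\mathbf r$ there. In the *twin play*, $(p_t,r_t)$ is a fresh draw from the twin attached to $y_{<t}$.

**Theorem 1 (Proper comparisons cannot separate twins).** *A proper $\Psi$ has the same expectation in every twin play as in the honest play.*

### 4.3 The Weak Null

#### 4.3.1 Warmup: Hoeffding-Style Procedures

The choice $W_t=B^2t$ makes (3) proper, since the penalty is deterministic. Its best growth rate is of order $\Gamma(r)^2\asymp\varepsilon^4$. We now show that this order cannot be improved, and we find the best penalty.

#### 4.3.2 Main Result: The Proper Variance

Define the *proper variance* as the largest expected conditional variance of a twin's score differential:
$$V_q(r)=\sup\big\{\mathbb E[a(X)^2M(1-M)]:(X,M)\text{ is a twin of }r\big\}. \tag{7}$$

**Proposition 1.** *The function $V=V_q$ is strictly positive and $B^2$-Lipschitz on $(0,1)$. At every point $p$ where it is differentiable,*
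$$V[p,m]\ge a(p)^2m(1-m)\qquad\text{for all }m\in[0,1].$$

The tangents of $V$ therefore dominate the conditional variance, whatever Reality does. After smoothing, they give a penalty that preserves propriety.

**Theorem 2 (Proper CSs and e-processes).** *Let $\lambda$ be small enough that $h=2B^2\psi(\lambda)/(b\lambda)<1$. Define*
$$D_q(p)=2B^2h+\int_0^1V_q\big((1-h)p+hu\big)\,du,\qquad W_t=\sum_{i\le t}D_{q_i}[p_i,y_i]. \tag{8}$$
*Then (3) gives a proper e-process for the weak null and a lower CS that is proper at every time. Moreover, $|D_q-V_q|\le3B^2h=O(\lambda)$.*

For constant $q$ and $r$, let $\mu_n(\eta)$ be the infimum of the expected margin $\mathbb E^{\rm hon}[\Delta_n-L_n]$ over all $\eta$-proper lower confidence bounds. Let $R(r)$ be the supremum of the growth rates of proper e-processes for the weak null. Write $z_\alpha$ for the upper $\alpha$-quantile of the standard normal law.

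**Theorem 3 (Optimality of the proper variance).**

*(a) For all $q,r\in(0,1)$ and $\alpha<1/2$,*
$$(1-\alpha)z_\alpha\sqrt{V_q(r)}\le\liminf_n\sqrt n\,\mu_n(0)\le\limsup_n\sqrt n\,\mu_n(0)\le\sqrt{2\log(1/\alpha)\,V_q(r)}.$$

*(b) For fixed $q$, as $\varepsilon\to0$,*
$$R(r)=\frac{\Gamma(r)^2}{2V_q(r)}\big(1+O(\varepsilon^2)\big)\sim\frac{\omega(q)^2}{8V_q(q)}\,\varepsilon^4.$$

*The upper bound in (a) and the rate in (b) are attained by Theorem 2 with suitable $\lambda$.*

The ratio of the two constants in (a) tends to one as $\alpha\to0$. The lower bound needs validity only at the single time $n$.

The case $r=q$ shows the failure of adaptivity most clearly. The forecasters then agree in every round, and an empirical Bernstein bound has margin $O(1/n)$. Every proper bound has expected margin at least of order $n^{-1/2}$.

### 4.4 The Strong Null

For any $\pi(p)$ between $\kappa(p)$ and $p$, the product
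$$E_t^*=\prod_{i\le t}\left(\frac{\pi(p_i)}{\kappa(p_i)}\right)^{y_i}\left(\frac{1-\pi(p_i)}{1-\kappa(p_i)}\right)^{1-y_i}$$
is an e-process for the strong null (Henzi and Ziegel, 2022). Both functions are computed using the current $q_i$. The choice $\pi(p)=p$ maximizes honest growth. To obtain propriety, we instead solve
$$\frac{(p-\pi)\,\pi'}{\pi(1-\pi)}=\frac{(p-\kappa)\,\kappa'}{\kappa(1-\kappa)}\quad(p\ne q),\qquad \pi(0+)=0,\quad\pi(q)=q,\quad\pi(1-)=1. \tag{9}$$

**Theorem 4 (A uniformly optimal proper e-process).** *Equation (9) has a solution lying strictly between $\kappa(p)$ and $p$ for $p\neq q$. Put $g_q(p)=\mathrm{kl}(p,\kappa(p))-\mathrm{kl}(p,\pi(p))$.*

*(a) The resulting process $E^*$ is proper.*

*(b) For every proper e-process $E$ for the strong null, every $n$, and all systems $\mathbf q,\mathbf r$,*
$$\mathbb E^{\rm hon}\log E_n\le\mathbb E^{\rm hon}\log E_n^*=\mathbb E^{\rm hon}\sum_{i\le n}g_{q_i}(r_i).$$

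*(c) As $\varepsilon\to0$,*
$$g_q(q+\varepsilon)\sim\frac{\varepsilon^2}{4q(1-q)\log(1/|\varepsilon|)}.$$

The process $E^*$ has no tuning parameter. Relative to the unconstrained optimum, it loses a factor asymptotic to $\tfrac12\log(1/|\varepsilon|)$, whichever score satisfying (1) is used.

## 5 Example: The Brier Score Against a Constant Baseline

**Proposition 2.** *For the Brier score and $q=1/2$,*
$$V_{1/2}(r)=\begin{cases}\max(r,1-r)/9,& 1/3\le r\le2/3,\\ r(1-r)\{1-3r(1-r)\},&\text{otherwise.}\end{cases} \tag{10}$$

The actual variance of the honest differential is $r(1-r)\{1-4r(1-r)\}$. Its ratio to (10) tends to one near the endpoints and to zero at $r=1/2$. Propriety is thus cheap when the challenger departs far from this baseline, and expensive when the two nearly agree.

Since $V_{1/2}(1/2)=1/18$, Theorem 3 gives the rate $9\varepsilon^4$ in Table 1. For comparison, the Hoeffding process $\exp\{\lambda t\hat\Delta_t-\lambda^2t/8\}$ attains at best $2\varepsilon^4$.

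## 6 Extensions and Discussion

**Approximate propriety.** A statistician may tolerate a small gain from misreporting. The next result determines, up to constants, how much this helps.

**Theorem 5 (The cost of tolerance $\eta$).** *Fix the score, $\alpha<1/2$, $q$, and a compact interval $I\subset(0,1)$ containing $q$. There are positive constants $c,C,T_0$ such that, for all $n$, $r\in I$, and $\eta\in[0,1]$,*
$$c\sqrt T\le n\,\mu_n(\eta)\le C\sqrt T\qquad\text{whenever}\qquad T:=n\varepsilon^2+\min\{n,\log(1/\eta)\}\ge T_0.$$

When $\log(1/\eta)<n$, the upper bound is attained by (3) with
$$W_t=\max\Big\{\sum_{i\le t}\hat\delta_i^2,\ v_0+2K\sum_{i\le t}\hat\delta_i\Big\},\qquad K=\frac{2B^2}{b},\quad v_0=\frac{K^2}2\log\Big(1+\frac K\eta\Big). \tag{11}$$
The first entry ensures validity. The second is affine in the score, and under honest reporting it is the larger one with high probability.

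With a fixed small $\lambda$, (11) also gives an e-process for the weak null whose logarithm is $\lambda\eta$-proper at every time and whose growth rate is of order $\varepsilon^2$. The losses of rate in Table 1 are therefore specific to exact propriety. For $\eta>0$, they can be exchanged for a one-time cost of order $\log(1/\eta)$. A similar contrast separates pure from approximate differential privacy (Dwork and Lei, 2009).

**The logarithmic score.** The boundedness in (1) cannot simply be dropped.

**Proposition 3.** *For the logarithmic score, $\omega(\theta)=1/(\theta(1-\theta))$, every proper e-process for either null satisfies $\mathbb E^{\rm hon}\log E_n\le0$ for all $n,\mathbf q,\mathbf r$.*

**Scope.** All our procedures are valid in every play. Their incentive guarantees assume that reports affect neither the outcomes nor the benchmark, and that the challenger maximizes the expected bound or log e-value. Other objectives, two interacting strategic forecasters, and nonbinary outcomes are not covered.

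## Appendix A: Main Proofs

### A.1 Proof of Theorem 1

For a function $A(p,y)$, write $A(p;m)=mA(p,1)+(1-m)A(p,0)$.

**Lemma 2.** *Let $\Psi$ be $\eta$-proper. Fix $\mathbf q$, $\mathbf r$, and any record $(p_i,y_i)_{i<t}$. Let $A(p,y)$ be the expectation of $\Psi$ when this record is followed by $(p_t,y_t)=(p,y)$ and then by honest play under $\mathbf r$. For $p,m\in(0,1)$,*
$$A(p;m)\le A(m;m)+\eta/w,\qquad w=\prod_{i<t}p_i^{y_i}(1-p_i)^{1-y_i}.$$

*Proof.* Let the outcomes follow the system that equals $p_i$ at $y_{<i}$ for $i<t$, equals $m$ at $y_{<t}$, and equals $\mathbf r$ elsewhere. Deviate from it only at $y_{<t}$, reporting $p$ there. The expected gain is $w\{A(p;m)-A(m;m)\}$, and (4) bounds it by $\eta$. ∎

Now let $\Psi$ be proper. We first check integrability. The function
$$Q\mapsto\sup_{\mathbf p}\sum_yQ(y)\Psi(\mathbf p,\mathbf q,y)$$
is finite and convex on the open positive orthant. The vector $(\Psi(\mathbf p,\mathbf q,y))_y$ is a subgradient at the law generated by $\mathbf p$. Subgradients are locally bounded, so $\Psi$ is bounded when the reports lie in a compact subset of $(0,1)$. Convexity also shows that $\mathbb E^{\rm hon}\Psi$ is continuous in $\mathbf r$.

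Let $\mathsf H_t$ be the play that uses twins through round $t$ and is honest afterwards. The first $t-1$ rounds have the same law under $\mathsf H_{t-1}$ and $\mathsf H_t$. Given those rounds, the two expectations of $\Psi$ are $A(r;r)$ and $\mathbb EA(X;M)$, where $r=\mathbf r(y_{<t})$. The rule $A$ is proper by Lemma 2, so these agree by (5). Hence $\mathsf H_0$ and $\mathsf H_n$ give the same expectation. ∎

### A.2 Proofs of Propositions 1 and 2

*Proposition 1.* The sliding twin with $m=0$ has $F(s)=r/s$. It gives $V(r)\ge r(1-s)a(s)^2>0$ for $\max(r,q)<s<1$. Taking $G(p)=p$ in (5) shows that $\mathbb EM=r$, so $V(r)\le B^2r(1-r)$.

Let $m\in[0,1]$ be constant, with $r$ strictly between $m$ and $s$. Slide from $r$ to $s$, and replace the atom by a nearly optimal twin of $s$. Since $F(s)=(r-m)/(s-m)$,
$$V(r)\ge\frac{s-r}{s-m}\,m(1-m)\min_{\theta\text{ between }r,s}a(\theta)^2+\frac{r-m}{s-m}V(s). \tag{12}$$

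For $r<s$, the case $m=0$ gives
$$V(s)-V(r)\le(s-r)V(r)/r\le B^2(s-r).$$
The case $m=1$, with $r$ and $s$ exchanged, gives the same bound on $V(r)-V(s)$. This proves the Lipschitz claim.

Finally, (12) rearranges to
$$V(r)+(m-r)\frac{V(s)-V(r)}{s-r}\ge m(1-m)\min_{\theta\text{ between }r,s}a(\theta)^2.$$
Letting $s\to r$ proves the tangent inequality for $m\neq r$. Continuity in $m$ covers $m=r$. ∎

*Proposition 2.* Let $U$ be the right side of (10), with $U'(1/2)=1/9$. Here $a(p)=2p-1$. Define $m^*(p)=0$ on $[1/2,2/3]$ and $m^*(p)=p(3p-2)/(2p-1)$ on $[2/3,1)$.

On the first interval, $U[p,m]=m/9$ and $a(p)^2\le1/9$. On the second, expansion gives $U[p,0]=p^2(3p-2)^2$ and $U[p,1]=(1-p)^2(3p-1)^2$. Equivalently,
$$U[p,m]=a(p)^2\{m(1-m)+(m-m^*(p))^2\}.$$
In both cases $U[p,m]\ge a(p)^2m(1-m)$, with equality at $m=m^*(p)$. Symmetry covers $p<1/2$.

The function $U(p)+Cp^2$ is convex for large $C$, so (5) applies to $U$ by linearity. This gives $V\le U$. Conversely, for $r\ge1/2$, slide to $s$ along $m^*$. By (6), $V(r)\ge U(r)-F(s)U(s)$, which tends to $U(r)$ as $s\uparrow1$. ∎

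### A.3 Proof of Theorem 2

The set of twins does not depend on $q$, and the objective in (7) is uniformly Lipschitz in $q$. Hence (8) is measurable. The bound on $|D-V|$ follows from Proposition 1.

*Validity.* Put $f(p,m)=a(p)^2m(1-m)$, so that $|\partial_pf|\le B^2/2$ and $|\partial_mf|\le B^2$. Let $p_u=(1-h)p+hu$ and $m_u=(1-h)m+hu$. By Proposition 1,
$$D[p,m]=2B^2h+\int_0^1V[p_u,m_u]\,du\ge2B^2h+\int_0^1f(p_u,m_u)\,du>f(p,m).$$

In particular, $\ell_y:=D[p,y]$ is positive for $y=0,1$. Take $m=\sqrt{\ell_0}/(\sqrt{\ell_0}+\sqrt{\ell_1})$. Then $D[p,m]=\sqrt{\ell_0\ell_1}$, and the last display gives $\sqrt{\ell_0}+\sqrt{\ell_1}\ge|a(p)|$. It follows that $\ell_y\ge a(p)^2(y-m)^2$ for both outcomes. Since $m$ depends only on $(p,q)$, condition (2) holds.

*Propriety.* The derivative
$$D'(p)=\frac{1-h}h\big\{V((1-h)p+h)-V((1-h)p)\big\}$$
is Lipschitz with constant $2B^2/h=b\lambda/\psi(\lambda)$. Since $\Gamma''\ge b$, the function $H_q=\lambda\Gamma-\psi(\lambda)D$ is convex. Thus $\log E_n=\sum_iH_{q_i}[p_i,y_i]$ is a sum of proper scores, and honesty maximizes the expectation of each term. The same holds for $nL_n=\{\log E_n-\log(1/\alpha)\}/\lambda$. ∎

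### A.4 Proof of Theorem 3

We use the following change of Reality's probabilities. Put $\xi_i=a(p_i)(y_i-r_i)$ and, for $0<\nu<1/B$,
$$r_i^\nu=r_i-\nu\,a(p_i)\,r_i(1-r_i)\in[0,1]. \tag{13}$$
Replacing $r_i$ by $r_i^\nu$ multiplies the probability of $y_i$ by $1-\nu\xi_i$. It lowers $\delta_i$ by $\nu a(p_i)^2r_i(1-r_i)$.

**Lemma 3.** *Fix $\alpha<1/2$ and a constant benchmark. Consider any sequence of horizons, lower confidence bounds, and plays with independent rounds along which $\sigma^2:=\sum_{i\le n}\mathbb E\xi_i^2\to\infty$. Then*
$$\liminf\ n\,\mathbb E[\hat\Delta_n-L_n]/\sigma\ge(1-\alpha)z_\alpha.$$

*Proof.* Write $z=z_\alpha$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Set
$$N=\frac1\sigma\sum_i\xi_i,\qquad Q=\frac1{\sigma^2}\sum_ia(p_i)^2r_i(1-r_i),\qquad Z=\frac{n(L_n-\Delta_n)}\sigma.$$
The summands are bounded and independent. So $N$ is asymptotically standard normal, and both $Q$ and $\sum_i\xi_i^2/\sigma^2$ tend to one in probability.

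Any record can be produced by a deterministic play, in which $\Delta_n=\hat\Delta_n$. Validity therefore forces $L_n\le\hat\Delta_n$ on every record, so $Z\le N$. Hence $Z_+\le z\mathbf 1\{Z>0\}+(N-z)_+$. Since $P(Z>0)\le\alpha$ and $\mathbb EN^2=1$,
$$\limsup\mathbb EZ_+\le z\alpha+\{\varphi(z)-z\alpha\}=\varphi(z).$$

Next fix $u>0$ and apply (13) with $\nu=u/\sigma$. The likelihood ratio $\Lambda$ satisfies $\log\Lambda=-uN-u^2/2+o_P(1)$. Validity in the changed play says that $\mathbb E[\Lambda\mathbf 1\{Z>-uQ\}]\le\alpha$. With $k=e^{u^2/2-uz}$, we obtain
$$P(Z>-uQ)\le\alpha/k+\mathbb E(1-\Lambda/k)_+\longrightarrow\Phi(u-z).$$
Since $Q\to1$ and $\Phi$ is continuous, $\liminf P(Z\le-u)\ge\Phi(z-u)$ for every $u>0$. Fatou's lemma gives
$$\liminf\mathbb EZ_-\ge\int_0^\infty\Phi(z-u)\,du=(1-\alpha)z+\varphi(z).$$
The claim follows because $n\,\mathbb E[\hat\Delta_n-L_n]/\sigma=\mathbb EZ_--\mathbb EZ_+$. ∎

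*Part (a).* Take a twin of $r$ with $v=\mathbb E[a(X)^2M(1-M)]>0$, and use independent copies in all rounds. By Theorem 1 and (5), $L_n$ and $\hat\Delta_n$ have their honest expectations in this play. Apply Lemma 3 with $\sigma^2=nv$, and let $v$ approach $V(r)$. This proves the lower bound.

The CS of Theorem 2 has expected margin
$$\frac{\psi(\lambda)D(r)}{\lambda}+\frac{\log(1/\alpha)}{\lambda n}.$$
Choosing $\lambda=\sqrt{2\log(1/\alpha)/(nV(r))}$ proves the upper bound.

*Part (b).* Write $\Gamma=\Gamma(r)\sim\omega(q)\varepsilon^2/2$ and $V=V(r)$, which is bounded away from zero near $q$. With $\lambda=\Gamma/V$, Theorem 2 attains
$$\lambda\Gamma-\psi(\lambda)D(r)=\frac{\Gamma^2}{2V}\big(1+O(\Gamma)\big).$$

For the converse, take independent copies $(X_i,M_i)$ of a twin with $v>B\Gamma$, and choose $\Gamma/v<\nu<1/B$. The changed differentials $d_i=a(X_i)(M_i^\nu-\kappa(X_i))$ are i.i.d. and bounded, with mean $\Gamma-\nu v<0$.

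Define a play $P$ with the same law of $(X_i,M_i)$. Reality uses $M_i^\nu$ unless doing so would make $\sum_{j\le i}\delta_j$ positive. In such an *exceptional* round, it uses $\kappa(X_i)$, which gives $\delta_i=0$. The play $P$ lies in the weak null.

Only positive increments are removed, so round $i$ can be exceptional only if $\sum_{j\le i}d_j>0$. By Hoeffding's inequality, the expected number of exceptional rounds is finite. Each contributes a bounded amount of relative entropy, because $\kappa$ stays away from $0$ and $1$.

For the other rounds, the power series of the logarithm gives $-\log(1-\nu\xi)\le\nu\xi+\psi(\nu)\xi^2$ when $|\xi|\le B$. Thus the laws of $(X_i,M_i,y_i)_{i\le n}$ satisfy
$$\mathrm{KL}(P^{\rm twin}\|P)\le nv\,\psi(\nu)+O(1).$$

For any null play $P$, Theorem 1 and Jensen's inequality give
$$\mathbb E^{\rm hon}\log E_n=\mathbb E^{\rm twin}\log E_n\le\mathrm{KL}(P^{\rm twin}\|P)+\log\mathbb E_PE_n\le\mathrm{KL}(P^{\rm twin}\|P). \tag{14}$$
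Divide by $n$ and let $n\to\infty$. Then let $\nu\downarrow\Gamma/v$ and $v\to V$. We obtain
$$R(r)\le V\psi(\Gamma/V)=\frac{\Gamma^2}{2V}\big(1+O(\Gamma)\big).\qquad∎$$

### A.5 Proofs of Theorem 4 and Proposition 3

We work on $p>q$. The other side follows by exchanging the two outcomes.

*Existence.* We have $\kappa'=\omega(p)(p-\kappa)/a$. Hence $\rho=(p-\kappa)\kappa'/(\kappa(1-\kappa))$ is positive and continuous on $(q,1]$. The differential equation reads
$$\pi'=\rho\,\pi(1-\pi)/(p-\pi),$$
and $\kappa$ is one solution. For $\kappa(1)<\zeta<1$, solve backwards from $\pi_\zeta(1)=\zeta$. By uniqueness, $\pi_\zeta$ stays above $\kappa$ and increases with $\zeta$.

Let $d=p-\pi_\zeta$, so that $(d^2)'=2d-2\rho\,\pi_\zeta(1-\pi_\zeta)$. On any $[p_1,p_2]\subset(q,1)$, we have $\rho\,\pi_\zeta(1-\pi_\zeta)\ge c>0$ wherever the solution exists, uniformly in $\zeta$. Thus $(d^2)'\le-c$ whenever $d\le c/2$. Since $d(p_2)>0$, it follows that
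$$d(p)^2\ge\min\{c^2/4,\ c(p_2-p)\}.$$

So each solution extends to all of $(q,1]$, and the limit $\pi=\lim_{\zeta\uparrow1}\pi_\zeta$ satisfies $\kappa<\pi<p$ on $(q,1)$. It solves the equation by dominated convergence in the integral form. It also satisfies $\liminf_{p\uparrow1}\pi(p)\ge\zeta$ for every $\zeta$, so $\pi(1-)=1$. As a limit of solutions depending continuously on $q$, it is Borel in $(p,q)$.

*Part (a).* Write
$$g(p)=\int_{\kappa(p)}^{\pi(p)}\frac{p-u}{u(1-u)}\,du. \tag{15}$$
On differentiating, the boundary terms cancel by (9). Therefore
$$g'=\operatorname{logit}\pi-\operatorname{logit}\kappa,\qquad g''=\rho\Big(\frac1{p-\pi}-\frac1{p-\kappa}\Big)>0.$$
Both $g$ and $g'$ tend to zero at $q$, so $g$ is convex on $(0,1)$. The logarithm of a factor of $E^*$ is affine in $y$, with slope $g'(p)$ and value $g(p)$ at $y=p$. It thus equals the proper score $g[p,y]$.

*Part (b).* Both sides are continuous in $\mathbf r$, so we may assume that $r\ne q$ at every string. At a string with $r>q$, slide from $r$ to $s$ along $m=\pi$. Since $\mathrm{kl}(\pi(p),\kappa(p))=g[p,\pi(p)]$, equation (6) gives
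$$\mathbb E\,\mathrm{kl}(M,\kappa(X))=g(r)+F(s)\,\mathrm{kl}(s,\pi(s))\le g(r)+\log(1/\pi(s)).$$
The last term vanishes as $s\uparrow1$. Use the mirror image where $r<q$.

Let $P$ draw the same twins at each string, but generate the outcome with probability $\kappa(X)$. Then $\delta_t\equiv0$, so $P$ lies in the strong null. In the twin play the outcomes have law $\mathbf r$, because $\mathbb EM=r$ at each string. By the chain rule,
$$\mathrm{KL}(P^{\rm twin}\|P)\le\mathbb E^{\rm hon}\sum_{i\le n}g_{q_i}(r_i)+o(1)$$
as the endpoints $s$ approach $0$ or $1$. Now apply (14).

*Part (c).* Put $x=p-q$, $k=(p-\kappa)/x$, and $w=(\pi-\kappa)/x$, so that $0<w<k<1$. By (1), both $k$ and $\kappa'$ equal $1/2+O(x)$. Also $\pi(1-\pi)/(\kappa(1-\kappa))=1+O(xw)$. Equation (9) becomes
$$(xw)'=\kappa'\,\frac{w(1+O(x))}{k-w}.$$
In terms of $\tau=\log(1/x)$, this is
$$\frac{dw}{d\tau}=-\frac{w\,\{w+O(e^{-\tau})\}}{k-w}.$$

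For any $w_0>0$ and all large $\tau$, the right side is at most $-w^2/2$ wherever $w\ge w_0$. Hence $w\to0$. Then $d\log w/d\tau\to0$, which implies $e^{-\tau}/w\to0$. Consequently $d(1/w)/d\tau\to2$, and $w\sim1/(2\tau)$. By (15),
$$g(p)\sim xw\cdot\frac{x/2}{q(1-q)}\sim\frac{x^2}{4q(1-q)\log(1/x)}.\qquad∎$$

*Proposition 3.* Theorem 1 and (14) do not use (1). For the logarithmic score,
$$\kappa(s)=\frac{\log\{(1-q)/(1-s)\}}{\operatorname{logit}s-\operatorname{logit}q}\longrightarrow1\qquad(s\uparrow1).$$
At a string with $r\ge q$, slide to $s$ with $m=0$. Off the atom, the expected differential is already nonpositive. On the atom, change Reality's probability from $s$ to $\kappa(s)$. This costs at most $\log(1/\kappa(s))$ in relative entropy. Use the mirror image where $r<q$.

The resulting play lies in both nulls, and its relative entropy from the twin play can be made arbitrarily small. Apply (14). ∎

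### A.6 Proof of Theorem 5

*Upper bound.* Take $\lambda=T^{-1/2}$, with $T_0$ large enough that $\lambda<1/B$ and $2K\psi(\lambda)<\lambda$. If $\log(1/\eta)\ge n$, the proper choice $W_t=B^2t$ suffices. Otherwise use (11), which satisfies (2) with $m_i=\kappa(p_i)$.

Put $Z_n=\sum_i(\hat\delta_i^2-2K\hat\delta_i)$. Then
$$nL_n=\Big(1-\frac{2K\psi(\lambda)}\lambda\Big)\sum_i\hat\delta_i-\frac{\psi(\lambda)v_0+\log(1/\alpha)}\lambda-\frac{\psi(\lambda)}\lambda(Z_n-v_0)_+.$$
The first two terms are proper and the last is nonpositive. So misreporting gains at most $\mathbb E^{\rm hon}(Z_n-v_0)_+/(2K)$.

In any honest play, $\hat\delta_i^2\le a(p_i)^2\le B^2(p_i-q_i)^2\le K\delta_i$. The increment of $Z_n$ is therefore at most $-K\delta_i-2K(\hat\delta_i-\delta_i)$. With $\gamma=2/K^2$, Hoeffding's lemma gives
$$\mathbb E_{i-1}e^{\gamma(Z_i-Z_{i-1})}\le\exp\{-\gamma K\delta_i+\gamma^2K^2a(p_i)^2/2\}\le1.$$
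Hence $\mathbb E^{\rm hon}(Z_n-v_0)_+\le e^{-\gamma v_0}/\gamma\le K\eta/2$, which proves $\eta$-propriety. For constant $r$ and $q$, it also gives
$$\mathbb E^{\rm hon}W_n\le v_0+2Kn\Gamma(r)+K/2=O(T).$$
By (3), $n\mu_n(\eta)=O(\sqrt T)$. For fixed $\lambda$, the same calculation gives the growth rate $(\lambda-2K\psi(\lambda))\Gamma(r)$, as claimed in Section 6.

*Lower bound.* If $n\varepsilon^2\ge T/2$, apply Lemma 3 to the honest play, where $\sigma^2\ge b^2r(1-r)n\varepsilon^2$.

Otherwise $\min\{n,\log(1/\eta)\}\ge T/2$. Fix $s\in(\max I,1)$, and set
$$\beta=\min\{\min I,\,1-s\},\qquad k=\Big\lfloor\frac{\min\{n,\log(1/\eta)\}}{\log(4/\beta)}\Big\rfloor,\qquad\theta_j=r+\frac{j(s-r)}k.$$
We discretize the sliding twin with $m=0$. Let $(X,M)=(\theta_j,0)$ with probability $r/\theta_j-r/\theta_{j+1}$ for $0\le j<k$, and let $(X,M)=(s,s)$ with probability $r/s$. For any function $A(p,y)$, telescoping gives
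$$\mathbb EA(X;M)-A(r;r)=\sum_{j<k}\frac r{\theta_{j+1}}\big\{A(\theta_{j+1};\theta_{j+1})-A(\theta_j;\theta_{j+1})\big\}. \tag{16}$$

Let $\mathsf H$ use independent copies of this pair in the first $k$ rounds and honest play afterwards. Replace one round at a time, as in the proof of Theorem 1. By Lemma 2 applied to $nL_n$, each difference in braces in (16) is at least $-\eta\beta^{-k}$. Therefore
$$\mathbb E^{\mathsf H}[nL_n]\ge\mathbb E^{\rm hon}[nL_n]-k^2\eta\beta^{-k}\ge\mathbb E^{\rm hon}[nL_n]-1.$$

For $A(p,y)=\Gamma[p,y]$, each difference is at most $B/(2k^2)$. Thus $\mathbb E^{\mathsf H}[n\hat\Delta_n]\le n\Gamma(r)+B/2$. Combining the two bounds,
$$n\,\mathbb E^{\rm hon}[\Delta_n-L_n]\ge n\,\mathbb E^{\mathsf H}[\hat\Delta_n-L_n]-1-B/2.$$

Under $\mathsf H$, we have $\sigma^2\ge kr(1-s)a(s)^2$, which is at least a constant multiple of $T$. Lemma 3 holds along every sequence, so the first term on the right is at least $\tfrac12(1-\alpha)z_\alpha\sigma$ once $\sigma$ exceeds a fixed threshold. Taking $T_0$ large enough completes the proof. ∎
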